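# THE PRICE OF COMPETING WITH ALL MODEL SELECTION METHODS IN RANDOMLY GENERATED LINEAR MODELS WITH AN UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A combined predictor is usually compared with the best of a short list of methods trained on part of the data. We compare it with the best of all methods trained on all of the data. The setting is a linear model in which a coefficient vector of bounded Euclidean norm is assigned to the $p$ predictors in random order. The predictors have bounded second-moment matrix and satisfy a smoothness condition that normal predictors meet. The unknown error density has bounded Fisher information and a bounded absolute moment of order $\alpha>0$.

Given these bounds, we construct a mixing estimator whose prediction risk exceeds that of every procedure, even one that knows the coefficient values and the error density, by at most order $n^{-(\alpha-2)/(6\alpha+4)}\log^{3/2}(np)$. For unimodal errors the power is $n^{-1/6}$ for every $\alpha$, which covers Cauchy contamination. The estimator is not computationally efficient.

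For independent normal predictors with $p=n^2$, we prove lower bounds that match up to logarithms. In that case, without unimodality, the excess risk can be made to vanish uniformly if and only if $\alpha>2$. For $\alpha<2$, about $n^{(\alpha+2)/(3\alpha+2)}$ additional observations are necessary and sufficient.

*Key words and phrases:* Adaptive estimation, ARM, combining model selection methods, compound decision, heavy tails, minimax regret.

## 1. Introduction

Which of the LASSO (Tibshirani (1996)), SCAD (Fan and Li (2001)), adaptive LASSO (Zou (2006)), and their relatives predicts best depends on the sparsity of the coefficients, their size, and the error distribution. Wei and Yang (2012) documented this dependence. They responded by mixing a list of methods, using weights based on absolute prediction errors. Under absolute loss, their $l_1$-ARM comes within order $\sqrt{\log K/n}$ of the best of $K$ candidates.

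That guarantee concerns candidates fitted to half of the data. It requires errors with an exponential moment, although the motivating simulations use Cauchy contamination. Above all, it is only as good as the list. One hopes that some candidate suits the process that generated the data, but nothing ensures this.

Their simulation design suggests how to ask for more. To compare methods fairly, they generated models at random, placing the coefficients among the predictors in uniformly random order. No method can then succeed by guessing the true model in advance, so it makes sense to speak of the best of *all* methods. We ask whether one estimator can predict as well as this best method, on the same sample, without knowing the coefficient values or the error distribution.

Three lines of work bear on the question. The first is the theory of combining (Yang (2001); Tsybakov (2003); Catoni (2004)). It now includes optimal bounds for heavy-tailed responses with bounded conditional second moment (Mourtada, Vaškevičius, and Zhivotovskiy (2021)) and for exponential weights without sequential averaging (Høgsgaard, Rebeschini, and Wegel (2026)). The benchmark there is a given collection of candidates.

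The second is compound decision theory (Robbins (1951); Hannan and Robbins (1955)). For independent normal means, one estimator can nearly match the best permutation equivariant rule; see Jiang and Zhang (2009) and Liang and Han (2025). Bayesian mixtures for sequence models are studied by Cannella et al. (2026) and Ignatiadis and Kankanala (2026). In regression, estimation of the coefficient distribution is treated by Mukherjee, Sen, and Sen (2023), Fan et al. (2026), and Han and Zhang (2026). The closest result is that of Fan et al. (2023), who obtain vanishing regret per coordinate. They assume iid bounded coefficients, normal errors of known variance, and a design condition met by well-conditioned random designs with $n$ proportional to $p$.

The third is adaptive estimation. For fixed $p$, ignorance of the error density costs nothing to first order when estimating slopes (Bickel (1982)). When $p$ grows like $n$, even the best $M$-estimator depends on that density in a different way (Bean et al. (2013)).

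We treat unknown coefficient values and an unknown error density together, for prediction at a new point, with $p$ possibly much larger than $n$. We assume a bounded coefficient norm, smooth predictors with bounded second-moment matrix, and errors with bounded Fisher information and bounded $\alpha$th absolute moment. The main results are as follows.

1. One estimator, which we call u-ARM (universal ARM), matches all procedures on the full sample, with leading constant one. Apart from a factor $\log^{3/2}(np)$, the remainder is $n^{-(\alpha-2)/(6\alpha+4)}$ in general and $n^{-1/6}$ for unimodal errors. No sparsity or lower eigenvalue condition is needed.
2. For independent normal predictors with $p=n^2$, the first rate is optimal up to logarithms when $\alpha>2$, and so is the second for every $\alpha$. When $\alpha\le2$ and unimodality is not assumed, every procedure has worst-case excess risk bounded away from zero.
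3. In the same setting with $\alpha<2$, the number of additional observations needed to remove this gap is $n^{(\alpha+2)/(3\alpha+2)}$, up to logarithms.

Section 2 describes the estimator. Section 3 states the upper and lower bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2. The Proposed Method

Let $b\in\mathbb R^p$, let $\sigma$ be a uniformly random permutation, and write $b^\sigma=(b_{\sigma(1)},\ldots,b_{\sigma(p)})^T$. We observe $D_n=(\mathbf x_i,Y_i)_{i\le n}$, $n\ge2$, where
$$Y_i=\mathbf x_i^T\beta+\varepsilon_i,\qquad \beta=b^\sigma .$$
The $\mathbf x_i$ are iid, the $\varepsilon_i$ are iid with density $h$, and the predictors, errors, and permutation are independent. We call $(b,h)$ the *scenario*.

The risk of a procedure $\hat f$ is its model error at a new point,
$$R_n(\hat f)=E\big(\hat f(\mathbf x)-\mathbf x^T\beta\big)^2,$$
where the expectation includes $\sigma$. The benchmark is $R_n^*=\inf_{\hat f}R_n(\hat f)$. The infimum is over all procedures, which may depend on $b$, $h$, and the law of $\mathbf x$. It is attained by $\mathbf x^T\bar\beta$, where $\bar\beta=E(\beta\mid D_n)$.

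Put $\Sigma=E\mathbf x\mathbf x^T$ and $\|v\|_\Sigma^2=v^T\Sigma v$. Identifying an estimator $\tilde\beta$ with its linear predictor, we have
$$R_n(\tilde\beta)-R_n^*=E\|\tilde\beta-\bar\beta\|_\Sigma^2. \tag{2.1}$$

### 2.1. The u-ARM algorithm

The input is a list of scenarios $(b_j,h_j)$, $1\le j\le K$, with positive weights $w_j$ that sum to one. Let $\mathrm{La}_t(y)=e^{-|y|/t}/(2t)$, and let $\mathrm{Ca}$ be the standard Cauchy density.

Step 1. Replace each $h_j$ by
$$\tilde h_j=(1-n^{-1})\,h_j*\mathrm{La}_{1/\sqrt n}+n^{-1}\mathrm{Ca}.$$

Step 2. Compute $L_{j,\sigma}=\prod_{i=1}^n\tilde h_j(Y_i-\mathbf x_i^Tb_j^\sigma)$ and the candidate estimates
$$\hat\beta_j=\frac{\sum_\sigma L_{j,\sigma}\,b_j^\sigma}{\sum_\sigma L_{j,\sigma}}.$$

Step 3. Compute the weights
$$W_j=\frac{w_j\sum_\sigma L_{j,\sigma}}{\sum_l w_l\sum_\sigma L_{l,\sigma}}.$$

Step 4. Let $\hat\beta=\sum_jW_j\hat\beta_j$, and predict by $\mathbf x^T\hat\beta$.

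**Remarks.**

1. The estimator is a posterior mean. It does not split the data or use the law of the predictors.
2. Write $\hat\beta^{(t)}$ for the result of Steps 2–4 on $t$ observations, with the list and the $\tilde h_j$ unchanged. When $m$ additional observations are available, we also use the average $\check\beta_m=m^{-1}\sum_{t=n}^{n+m-1}\hat\beta^{(t)}$.

### 2.2. A complete list

Fix $A\ge2$ and $\alpha>0$. Let $\mathcal H_\alpha$ be the set of absolutely continuous densities with
$$I(h)=\int\frac{(h')^2}{h}\le A^2,\qquad \int|y|^\alpha h(y)\,dy\le A^\alpha .$$
Let $\mathcal U_\alpha$ be the set of its unimodal members. Symmetry is not required. For $A$ large enough, $\mathcal U_{1/2}$ contains the standard normal, Laplace, and Cauchy densities, as well as the contaminated normal density used by Wei and Yang (2012).

Define the distance $d$ between two scenarios by
$$d^2\big((b,h),(b_j,h_j)\big)=\min_\sigma\|b-b_j^\sigma\|^2+\int\big(\sqrt h-\sqrt{h_j}\big)^2 .$$
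Take a smallest $n^{-\alpha/(3\alpha+2)}$-net inside $\{\|b\|\le A\}\times\mathcal H_\alpha$, and a smallest $n^{-1/3}$-net inside $\{\|b\|\le A\}\times\mathcal U_\alpha$. Spread weight $1/2$ evenly over each net. We call the result the *complete list*. It depends only on $n$, $p$, $A$, and $\alpha$.

## 3. Theory

**Condition 1:** $\|b\|\le A$.

**Condition 2:** $h\in\mathcal H_\alpha$.

**Condition 3:** $\mathbf x=B\mathbf z$, where $\|B\|_{op}\le A$ and $E\mathbf z\mathbf z^T\preceq I$. The vector $\mathbf z$ has a positive, continuously differentiable density $q$. Its score $\mathbf s=-\nabla\log q$ satisfies $E\exp(|v^T\mathbf s(\mathbf z)|/A)\le2$ for every unit vector $v$.

Condition 3 holds for $N(0,\Sigma)$ whenever $\|\Sigma\|_{op}\le A^2$, even if $\Sigma$ is singular. For suitable $A$, it also holds if $\mathbf z$ has iid standardized logistic or $t_3$ coordinates.

Throughout, $C$ and $c$ are positive constants that depend only on $A$ and $\alpha$, and
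$$\kappa=\frac{\alpha+2}{3\alpha+2},\qquad\text{so that}\qquad \kappa-\frac12=-\frac{\alpha-2}{6\alpha+4}.$$

### 3.1. Upper bounds

Let $d_j$ be the distance from $(b,h)$ to $(b_j,h_j)$, and put
$$H=\min_j\big\{\log(1/w_j)+(1+nd_j^2)\log n\big\}.$$

**Theorem 1.** *Assume Conditions 1–3, and use any list with $\|b_j\|\le A$ and $I(h_j)\le A^2$ for all $j$.*

1. *On the full sample,*
$$R_n(\hat\beta)\le R_n^*+\frac{CH}{\sqrt n}.$$
2. *The accumulated excess risk satisfies $\sum_{t=n}^{2n-1}\{R_t(\hat\beta^{(t)})-R_t^*\}\le CH$. Consequently, for $1\le m\le n$,*
$$R_{n+m}(\check\beta_m)\le R_n^*+\frac{CH}{m}.$$

**Theorem 2.** *Assume Conditions 1–3, and use the complete list. Then, for $1\le m\le n$,*
$$R_n(\hat\beta)\le R_n^*+Cn^{-(\alpha-2)/(6\alpha+4)}\log^{3/2}(np),$$
$$R_{n+m}(\check\beta_m)\le R_n^*+\frac{Cn^{\kappa}\log^{3/2}(np)}{m}.$$
*If $h$ is also unimodal, then*
$$R_n(\hat\beta)\le R_n^*+Cn^{-1/6}\log^{3/2}(np),$$
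*and the second bound holds with $1/3$ in place of $\kappa$.*

**Remarks.**

1. The benchmark $R_n^*$ is at most the risk of every selection method, with any penalty, fitting loss, or tuning rule. It is also at most the risk of every combination of such methods.
2. Suppose the coordinates of $\mathbf x$ are exchangeable. A method that commutes with relabelling the predictors then has the same risk at all $b^\sigma$, and u-ARM is such a method. The theorems therefore hold at every *fixed* $\beta$ with $\|\beta\|\le A$, against all such methods.
3. The key step is a bound that does not involve the dimension. The mean squared distance between two posterior means is at most $Cn^{-1/2}$ times one plus the $L_2$ norm of the log ratio of the marginal likelihoods. It is proved by integrating by parts in the predictors, which is why the errors need not be normal.
4. If $\Sigma$ is known, variable selection can be retained. Let $\hat\beta_{[s]}$ be a vector with at most $s$ nonzero entries that is closest to $\hat\beta$ in $\|\cdot\|_\Sigma$. For any $v$ with at most $s$ nonzero entries,
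$$\|\hat\beta_{[s]}-\bar\beta\|_\Sigma\le\|v-\bar\beta\|_\Sigma+2\|\hat\beta-\bar\beta\|_\Sigma.$$
Take $v$ closest to $\bar\beta$, and let $e=R_n(\hat\beta)-R_n^*$. By (2.1), the risk of $\hat\beta_{[s]}$ exceeds that of any estimator with at most $s$ nonzero entries by at most $4A^2\sqrt e+4e$.

### 3.2. Lower bounds

**Theorem 3.** *Let $\mathbf x\sim N(0,I_p)$ with $p=n^2$, and let $A$ exceed a constant depending only on $\alpha$. For all large $n$, the following hold.*

1. *There is a vector $b$ with $\|b\|\le A$ such that every procedure, even one that knows $b$, satisfies*
$$\sup_{h\in\mathcal H_\alpha}\{R_n(\hat f)-R_n^*\}\ge c\min\big\{1,\;n^{-(\alpha-2)/(6\alpha+4)}\big\}.$$
2. *If $\alpha<2$, then for the same $b$, every procedure based on $n+\lfloor cn^\kappa\rfloor$ observations satisfies*
$$\sup_{h\in\mathcal H_\alpha}\{R_{n+\lfloor cn^\kappa\rfloor}(\hat f)-R_n^*\}\ge c.$$
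3. *If the errors are known to be standard normal, every procedure satisfies*
$$\sup_{\|b\|\le A}\{R_n(\hat f)-R_n^*\}\ge cn^{-1/6}(\log n)^{-1/3}.$$

**Remarks.**

1. In this setting, Theorems 2 and 3 determine the minimax excess risk over $\mathcal H_\alpha$ and over $\mathcal U_\alpha$ up to logarithms. Over $\mathcal H_\alpha$, it tends to zero exactly when $\alpha>2$.
2. The proof places a sparse model at the threshold of exact recovery, where order $\sqrt n$ units of information decide the outcome. Knowing $h$ allows the best method to use order $n^\kappa$ outliers that are nearly useless to anyone else. Knowing $b$ saves it about $n^{1/3}$ observations.
3. These are worst-case statements, and the unfavorable scenarios change with $n$. By Theorem 1, the excess risk averaged over sample sizes from $n$ to $2n-1$ is at most order $n^{\kappa-1}$, or $n^{-2/3}$ for unimodal errors, up to logarithms.

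## 4. Concluding Remarks

In randomly generated linear models with smooth predictors, a list of candidates can be made complete. For errors with bounded Fisher information, one mixture then predicts nearly as well as every method, provided the errors have a bounded moment of order above two, or are unimodal with a bounded moment of some positive order. Without unimodality and with fewer moments, the best method can have an advantage that no estimator removes on the same sample. A vanishing fraction of additional observations removes it.

The results concern what is statistically possible. The algorithm sums over permutations and over a large net, so we give no numerical study and make no claim about efficient computation. We assume a correct linear model and known $A$ and $\alpha$. The logarithmic gaps remain open, as do full-sample bounds for discrete predictors and the optimal rates when $p$ is proportional to $n$.

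## 5. Appendix: Proofs

Several ingredients are borrowed. The treatment of mixture likelihoods and the chain rule follow Barron (1987) and Yang and Barron (1999). The comparison of log likelihood ratios with Hellinger distance is of the type in Wong and Shen (1995). For normal means, the link between posterior means and gradients of marginal likelihoods is classical (Brown (1971); Verdú (2010)). The role of $\sqrt n$ was suggested by sample amplification (Axelrod et al. (2020)). The lower bounds draw on the all-or-nothing transition of Reeves, Xu, and Zadik (2019), and on the $\sqrt n$ window familiar from channel coding (Polyanskiy, Poor, and Verdú (2010)). We prove the versions that we need.

Fisher information is convex and translation invariant. Also, $\|(\sqrt h)'\|_2^2=I(h)/4$ and $\sup h\le\sqrt{I(h)}$. It follows that
$$\big\|\sqrt{h(\cdot+t)}-\sqrt h\big\|_2^2\le t^2I(h)/4. \tag{5.1}$$
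Each $\tilde h_j$ is positive and continuously differentiable, with $I(\tilde h_j)\le A^2$ and $|\tilde h_j'|\le\sqrt n\,\tilde h_j$.

### 5.1. The ratio of the marginal likelihoods

Let
$$P_t=\frac1{p!}\sum_\sigma\prod_{i\le t}h(Y_i-\mathbf x_i^Tb^\sigma).$$
Define $P_{j,t}$ in the same way from $(b_j,\tilde h_j)$. Put $Q_t=\sum_jw_jP_{j,t}$ and $\phi_t=\log(P_t/Q_t)$.

**Lemma 1.** *Under the assumptions of Theorem 1, $E\phi_t^2\le CH^2$ for $t\le2n$.*

**Proof.** Let $j$ attain the minimum in $H$, with $b_j$ ordered to be closest to $b$. Fix $\sigma$, put $\delta=(b-b_j)^\sigma$, and let
$$\ell=\log\frac{h(\varepsilon)}{\tilde h_j(\varepsilon+\mathbf x^T\delta)},\qquad \eta^2=E\Big\|\sqrt h-\sqrt{\tilde h_j(\cdot+\mathbf x^T\delta)}\Big\|_2^2 .$$
By (5.1) and convexity of squared Hellinger distance, $\|\sqrt{h_j}-\sqrt{\tilde h_j}\|_2^2\le C/n$. Hence $\eta^2\le C(d_j^2+1/n)$.

The Cauchy component gives $e^\ell\le Cn\{1+\varepsilon^2+(\mathbf x^T\delta)^2\}$, so $E\exp\{\min(\alpha,2)\ell/2\}\le Cn$. Therefore $E\{\ell^21(\ell>L)\}\le1/n$ for some $L=C\log n\ge1$.

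For $\ell\le L$,
$$|\ell|\le4L|1-e^{-\ell/2}|,\qquad \ell-2(1-e^{-\ell/2})\le4L(1-e^{-\ell/2})^2 ,$$
as one checks separately for $e^{-\ell/2}\ge1/2$ and $e^{-\ell/2}<1/2$. Since $2E(1-e^{-\ell/2})=\eta^2$ and $E(1-e^{-\ell/2})^2\le\eta^2$, we obtain
$$0\le E\ell\le CL\eta^2+1/n,\qquad E\ell^2\le CL^2\eta^2+1/n .$$
Thus a sum of $t\le2n$ independent copies of $\ell$ has second moment at most $C(1+nd_j^2)^2\log^2n$.

The function $r(\log_+r)^2$ is convex, so $(u,v)\mapsto u\{\log_+(u/v)\}^2$ is jointly convex. Averaging over $\sigma$ gives
$$E\{\log_+(P_t/P_{j,t})\}^2\le C(1+nd_j^2)^2\log^2n .$$
Finally, $\phi_t\le\log(1/w_j)+\log(P_t/P_{j,t})$, and $P(\phi_t<-u)\le e^{-u}$ by Markov's inequality. $\square$

### 5.2. Proof of Theorem 1

We may assume that $h$ is positive and continuously differentiable, with $h'/h$ bounded. To see this, replace $h$ by $h*\mathrm{La}_t$ and let $t\to0$. Condition 2 eventually holds with $2A$. The quantity $H$ converges, and so do the risks, because the estimators involved are bounded. The bound on $h'/h$ does not enter the constants below.

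Regard the data as $(\mathbf z_i,Y_i)$, which changes neither posterior mean. A *parameter* is a pair $\theta=(\gamma,h_\theta)$, and $E_\theta$ refers to the model $Y=\mathbf z^T\gamma+\varepsilon$ with $\varepsilon\sim h_\theta$. The true parameter $\theta=(B^Tb^\sigma,h)$ is random.

Let $\Pi$ be the prior that puts mass $w_j/p!$ on $(B^Tb_j^\sigma,\tilde h_j)$. Given $D_t$, draw $\theta'=(\gamma',h_{\theta'})$ from the posterior of $\Pi$. Then $\|\gamma\|,\|\gamma'\|\le A^2$. Put
$$\Delta_t=E(\gamma-\gamma'\mid D_t)=B^T(\bar\beta^{(t)}-\hat\beta^{(t)}),$$
where $\bar\beta^{(t)}=E(\beta\mid D_t)$. By (2.1) and Condition 3, the excess risk at sample size $t$ is at most $E\|\Delta_t\|^2$.

For integrable or nonnegative $G$, Bayes' formula gives
$$EG(\theta',D_t)=\sum_\vartheta\Pi(\vartheta)E_\vartheta\{e^{\phi_t}G(\vartheta,D_t)\}. \tag{5.2}$$
Jensen's inequality applied to $e^{G-\phi_t}$, together with Lemma 1, then yields
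$$EG(\theta',D_t)\le CH+\log\max_{\vartheta:\,\Pi(\vartheta)>0}E_\vartheta e^{G(\vartheta,D_t)}. \tag{5.3}$$

Let $\psi=\arctan$, $c_\theta=E_\theta\psi'(Y)$, and $\hat c_t=t^{-1}\sum_{i\le t}\psi'(Y_i)$. Conditions 1–3 give $P_\theta(|Y|\le C)\ge1/2$ for every possible true parameter. Hence $c_\theta\ge2c_1$ for a constant $c_1>0$. Chebyshev's inequality gives
$$P(\hat c_t<c_1)\le C/n\qquad(t\ge n). \tag{5.4}$$
With $\rho_\theta=-h_\theta'/h_\theta$, integration by parts gives
$$E_\theta\{\psi(Y)\rho_\theta(\varepsilon)\}=c_\theta,\qquad E_\theta\{\psi(Y)\mathbf s(\mathbf z)\}=c_\theta\gamma . \tag{5.5}$$

**Part 1.** Take $t=n$ and drop this subscript. Define
$$\mathcal DF=n^{-1/2}\sum_{i=1}^n\psi(Y_i)\nabla_{\mathbf z_i}F,$$
and, for any parameter $\theta$,
$$S_\theta=n^{-1/2}\sum_i\psi(Y_i)\rho_\theta(Y_i-\mathbf z_i^T\gamma),$$
$$U_\theta=\|\gamma\|^2S_\theta-n^{-1/2}\sum_i\psi(Y_i)\gamma^T\mathbf s(\mathbf z_i),\qquad V_\theta=S_\theta-\sqrt n\,\hat c .$$

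By (5.5), under $E_\theta$ each of $U_\theta$ and $V_\theta$ has the form $n^{-1/2}\sum_i\xi_i$. The $\xi_i$ are iid and centered, and
$$|\xi_i|\le C\{1+|\rho_\theta(\varepsilon_i)|+|\gamma^T\mathbf s(\mathbf z_i)|\}.$$
For the true parameter, this gives
$$EU_\theta^2+EV_\theta^2\le C. \tag{5.6}$$

For $\vartheta$ in the support of $\Pi$, we also have $|\rho_\vartheta|\le\sqrt n$. Let $\lambda=1/(C_1\sqrt n)$ with $C_1$ large. Condition 3 and the independence of $\varepsilon$ and $\mathbf z$ give $E_\vartheta(\xi_i^2e^{\lambda|\xi_i|})\le C$. Hence $E_\vartheta e^{\pm\lambda\xi_i}\le1+C/n$, and both $E_\vartheta e^{|U_\vartheta|/C_1}$ and $E_\vartheta e^{|V_\vartheta|/C_1}$ are at most $C$. By (5.3),
$$E|U_{\theta'}|+E|V_{\theta'}|\le CH. \tag{5.7}$$

We now compute $E(\Delta^T\mathcal D\phi)$ in two ways. Applying $\mathcal D$ to the likelihood $\prod_ih_\theta(Y_i-\mathbf z_i^T\gamma)$ multiplies it by $\gamma S_\theta$. Therefore
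$$\mathcal D\phi=E(\gamma S_\theta-\gamma'S_{\theta'}\mid D)=\sqrt n\,\hat c\,\Delta+E(\gamma V_\theta-\gamma'V_{\theta'}\mid D). \tag{5.8}$$
The first expression shows that $\mathcal D\phi$ is bounded.

For fixed responses, $\gamma^T\mathcal D$ is a derivative in a constant direction. Applied to the logarithm of the joint density $\prod_iq(\mathbf z_i)h_\theta(Y_i-\mathbf z_i^T\gamma)$, it gives $U_\theta$. Thus
$$E_\theta(\gamma^T\mathcal DF)=-E_\theta(FU_\theta) \tag{5.9}$$
for every continuously differentiable $F$ such that $F$, $\gamma^T\mathcal DF$, and $FU_\theta$ are integrable.

Apply (5.9) with $F=\phi$ at the true parameter. Apply it again with $F=e^\phi$ at each $\vartheta$ in the support of $\Pi$, and use (5.2). Integrability follows from Lemma 1 and (5.6) in the first case, and from (5.2) and (5.7) in the second. We get
$$E(\gamma^T\mathcal D\phi)=-E(\phi U_\theta),\qquad E(\gamma'^T\mathcal D\phi)=-EU_{\theta'}.$$
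Subtracting, and using Lemma 1, (5.6), and (5.7),
$$E(\Delta^T\mathcal D\phi)=EU_{\theta'}-E(\phi U_\theta)\le CH .$$

Since $\|\Delta\|\le2A^2$, (5.8) now gives
$$\sqrt n\,E(\hat c\|\Delta\|^2)\le CH+C(E|V_\theta|+E|V_{\theta'}|)\le CH .$$
By (5.4), $E\|\Delta\|^2\le CH/\sqrt n$.

**Part 2.** Let $K_t$ be the Kullback–Leibler divergence of the true predictive law of $(\mathbf z,Y)$ given $D_t$ from the predictive law under $\Pi$. The chain rule gives
$$\sum_{t=n}^{2n-1}EK_t\le E\phi_{2n}\le CH.$$

For a unit vector $v$, the variable $\psi(Y)v^T\mathbf s(\mathbf z)$ has second moment at most $C$ under both predictive laws. By the Cauchy–Schwarz inequality, its two means differ by at most $C$ times the Hellinger distance, and hence by at most $C\sqrt{K_t}$. Using (5.5),
$$\|E(c_\theta\gamma-c_{\theta'}\gamma'\mid D_t)\|^2\le CK_t .$$

We have $E(\hat c_t-c_\theta)^2\le1/t$. Hoeffding's inequality gives $E_\vartheta\exp\{t(\hat c_t-c_\vartheta)^2\}\le3$, so (5.3) gives $E(\hat c_t-c_{\theta'})^2\le CH/t$. Therefore
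$$E(\hat c_t^2\|\Delta_t\|^2)\le C(EK_t+H/n).$$
Apply (5.4) and sum over $t$ to obtain the first claim. The second follows because the risk is convex, each excess risk is nonnegative, and $R_t^*$ is nonincreasing in $t$. $\square$

### 5.3. Proof of Theorem 2

We use the following fact (van der Vaart and Wellner (1996, Theorem 2.7.5)). For any probability measure, the monotone functions from $\mathbb R$ to $[0,1]$ have $L_2$ metric entropy at most $C/\epsilon$ at radius $\epsilon$.

Consider nonnegative, nonincreasing vectors of norm at most $C$ in $\mathbb R^r$. On the block of indices $2^l\le i<2^{l+1}$, the entries are at most $C2^{-l/2}$. The block therefore has Euclidean entropy at most $C/\epsilon'$ at radius $\epsilon'$. There are $L\le1+\log_2r$ blocks. Taking $\epsilon'=\epsilon/\sqrt L$, the total entropy at radius $\epsilon\le1$ is at most
$$C\epsilon^{-1}\log^{3/2}(2r). \tag{5.10}$$
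A sorted vector, or a nonnegative unimodal vector, consists of two such pieces up to sign and reversal. There are at most $r+1$ possible break points, so (5.10) holds for these vectors too. In particular, it bounds the entropy of $\{\|b\|\le A\}$ modulo permutations, with $r=p$.

For $h\in\mathcal H_\alpha$, let $T=\epsilon\lceil\epsilon^{-1-2/\alpha}\rceil$. The mass outside $[-T,T]$ is at most $C\epsilon^2$. Divide $[-T,T]$ into cells of length $\epsilon$. Replace $\sqrt h$ on each cell by its value at the left endpoint, and by zero outside $[-T,T]$. Since $\|(\sqrt h)'\|_2\le A/2$, the $L_2$ error is at most $C\epsilon$.

These step functions correspond isometrically to vectors of norm at most $C$ in dimension $2T/\epsilon$. The Hellinger entropy of $\mathcal H_\alpha$ is therefore at most $C\epsilon^{-1-2/\alpha}\log(2/\epsilon)$. For $\mathcal U_\alpha$ the vectors are unimodal, and (5.10) gives $C\epsilon^{-1}\log^{3/2}(2/\epsilon)$. Requiring the nets to lie inside the classes changes only the constants.

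Taking $\epsilon=n^{-\alpha/(3\alpha+2)}$ gives $H\le Cn^\kappa\log^{3/2}(np)$. For unimodal $h$, taking $\epsilon=n^{-1/3}$ gives $H\le Cn^{1/3}\log^{3/2}(np)$. Theorem 1 completes the proof. $\square$

### 5.4. A sparse model at its recovery threshold

From now on the predictors are independent standard normal, and $n$ is large. Put $a_0=15$ and $\Lambda=\log(1+3a_0^2/2)$. Choose integers $k$ with $k\log k\sim\Lambda n/2$. Let $n^2/2\le p_0\le n^2$, so that $\log p_0\sim2\log k$.

For $a\in[a_0,2a_0]$, let $\mathcal B$ be the set of vectors in $\mathbb R^{p_0}$ with $k$ entries equal to $a/\sqrt k$ and the rest zero. Let $\beta$ be uniform on $\mathcal B$. In this subsection and the next, $D_t$ denotes $t$ *clean* observations, meaning observations with standard normal errors. Write $X$ and $\boldsymbol\varepsilon$ for their design matrix and error vector.

Suppose that $\beta'\in\mathcal B$ misses $j=uk$ of the support points of $\beta$. Then $\delta=\beta'-\beta$ has $\|\delta\|^2=2ua^2$. Call $\beta'$ *far* if $u\ge2/a_0^2$, and *near* if $0<u<2/a_0^2$. Far points have $\|\delta\|^2\ge4$.

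The likelihood ratio of $\beta'$ to $\beta$ is
$$L_t(\beta')=\exp(\boldsymbol\varepsilon^TX\delta-\|X\delta\|^2/2).$$
Define
$$F_t=\log\sum_{\rm far}L_t(\beta'),\qquad G_t=\sum_{\rm near}L_t(\beta'),\qquad \mathcal E_t=\{v\le F_t\le2v,\ G_t\le1/k\}.$$

**Lemma 2.** *Let $t_n\sim n$ be integers and let $1\le v=o(n)$. One can choose $a\in[a_0,2a_0]$ so that, uniformly over $|t-t_n|\le\sqrt n$,*
$$P(\mathcal E_t)\ge c\min(1,v/\sqrt n).$$
*With this choice, $P(\mathcal E_t)\to1$ uniformly if $v/\sqrt n\to\infty$.*

**Proof.** By symmetry we may condition on $\beta$. Gaussian integration gives
$$E\sqrt{L_t(\beta')}=(1+\|\delta\|^2/4)^{-t/2},\qquad Ee^{-\|X\delta\|^2/2}=(1+\|\delta\|^2)^{-t/2}. \tag{5.11}$$

*Near points.* At most $(kp_0)^j\le k^{4j}$ points have a given $j$. For a near point, (5.11) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$ give
$$E\sqrt{L_t(\beta')}\le\exp\{-ta_0^2j/(8k)\}\le k^{-9j},$$
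because $a_0^2/(4\Lambda)>9$. Thus $E\sqrt{G_t}\le2k^{-5}$, and $P(G_t>1/k)=o(1/n)$.

*Far points.* The number of far points with a given $u$ is at most
$$2^k(ep_0/j)^j=e^{ut\Lambda/2+o(n)}\le(1+3ua_0^2/2)^{t/2}e^{o(n)},$$
by concavity of the logarithm. Since $ua_0^2\ge2$,
$$\sum_{\rm far}(1+2ua_0^2)^{-t/2}\le(4/5)^{t/2}e^{o(n)}\le e^{-n/10}. \tag{5.12}$$

*Variance.* Let $\mathbf r=\boldsymbol\varepsilon-X\delta$, and let $\langle\cdot\rangle$ denote the average over far points with weights proportional to $e^{-\|\mathbf r\|^2/2}$. Then
$$\nabla_{\boldsymbol\varepsilon}F_t=\boldsymbol\varepsilon-\langle\mathbf r\rangle,\qquad \nabla_XF_t=\langle\mathbf r\delta^T\rangle .$$
The entropy of these weights is at most $\log|\mathcal B|\le Cn$, so $\langle\|\mathbf r\|^2\rangle\le\min_{\rm far}\|\mathbf r\|^2+Cn$. The right side has expectation at most $Cn$. The Gaussian Poincaré inequality gives $\operatorname{Var}F_t\le E\|\nabla F_t\|^2\le Cn$.

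*Choice of $a$.* At $a=2a_0$, (5.11) and (5.12) give $Ee^{F_t/2}<1$, so $EF_t<0$.

At $a=a_0$, the mutual information between $\beta$ and $D_t$ is at most $(t/2)\log(1+a_0^2)$. The conditional entropy of $\beta$ therefore satisfies
$$E\log(1+G_t+e^{F_t})\ge k\log k-\frac t2\log(1+a_0^2)\ge cn .$$
The left side is at most $E\sqrt{G_t}+\log2+(EF_t)_++C\sqrt n$. Hence $EF_t\ge cn/2$.

By continuity, we can choose $a$ with $EF_{t_n}=3v/2$. The increment $F_{t+1}-F_t$ is the logarithm of an average of likelihood ratios for the new observation. Jensen's inequality places its expectation in $[-a^2,0]$. Thus
$$E(F_t-3v/2)^2\le Cn\qquad\text{for }|t-t_n|\le\sqrt n .$$
Chebyshev's inequality proves the last claim of the lemma. It also proves the first claim when $v\ge C_2\sqrt n$, for a large constant $C_2$.

*The case $v<C_2\sqrt n$.* Write $\boldsymbol\varepsilon=R\mathbf e$, where $R=\|\boldsymbol\varepsilon\|$ is independent of $(X,\mathbf e)$. Then $F_t=f(R)$, where
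$$f(\lambda)=\log\sum_{\rm far}\exp(\lambda\mathbf e^TX\delta-\|X\delta\|^2/2).$$
This function is convex, and $f(\lambda)\le Cn+\lambda^2/2$. By (5.11) and (5.12), $f(0)\le-n/20$ with probability tending to one.

Call $(X,\mathbf e)$ good if $f(0)\le-n/20$ and there is a $\lambda_0$ with $|\lambda_0-\sqrt t|\le C_3$ and $|f(\lambda_0)|\le C_3\sqrt n$. Taking $\lambda_0=R$ shows that, for large $C_3$, this has probability at least $1/2$.

For a good pair, the chord of $f$ from $0$ to $\lambda_0$ has slope at least $c\sqrt n$. By convexity, for a large constant $C_4$,
$$f(\lambda_0-C_4)\le0,\qquad f(\lambda_0+C_4)\ge2v .$$
So there are $\lambda_1<\lambda_2$, both within $C_4$ of $\lambda_0$, between which $f$ increases from $v$ to $2v$. Convexity also gives
$$\frac{v}{\lambda_2-\lambda_1}\le\frac{f(2\sqrt n)-f(\lambda_2)}{2\sqrt n-\lambda_2}\le C\sqrt n .$$
The $\chi_t$ density of $R$ is bounded below by a positive constant within distance $C_3+C_4$ of $\sqrt t$. Hence $P(v\le F_t\le2v)\ge cv/\sqrt n$. Subtracting $P(G_t>1/k)$ finishes the proof. $\square$

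Now let $J$ be independent of $\beta$, and let $D'$ be further data, with $(J,D')$ independent of $D_t$ given $\beta$. Let $\mu_\beta$ be the law of $D'$ given $\beta$, and let $\mu^+_\beta$ be that of $(J,D')$. Assume that the laws in each family are mutually absolutely continuous. Put
$$\bar\beta_0=E(\beta\mid D_t,D'),\qquad \bar\beta_1=E(\beta\mid D_t,D',J),\qquad r_i=E\|\bar\beta_i-\beta\|^2 .$$

**Lemma 3.** *Suppose that $v\to\infty$ and that, uniformly in $\beta$:*

(a) *$\mathrm{KL}(\mu_\beta\|\mu_{\beta'})\le v/20$ for all $\beta'\in\mathcal B$;*

(b) *there is an event $\mathcal A_\beta$ with $\mu^+_\beta(\mathcal A_\beta)\to1$ and $\mu^+_{\beta'}(\mathcal A_\beta)\le e^{-3v}$ for all far $\beta'$.*

*Then $r_0-r_1\ge cP(\mathcal E_t)$ and $r_1\le CP(\mathcal E_t^c)+o(1)$.*

**Proof.** Condition on $(\beta,D_t)$ in $\mathcal E_t$. Under either posterior, the total odds of the near points against $\beta$ have expectation at most $1/k$.

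When $J$ is observed, the total odds of the far points, multiplied by $1_{\mathcal A_\beta}$, have expectation at most $e^{2v-3v}$. Thus $\|\bar\beta_1-\beta\|\to0$ in probability, uniformly on $\mathcal E_t$. This proves the bound on $r_1$.

When $J$ is not observed, the odds of the far points are $e^{F_t}d\bar\mu/d\mu_\beta$, where $\bar\mu=\langle\mu_{\beta'}\rangle$. By convexity and (a),
$$E\log_+(d\mu_\beta/d\bar\mu)\le v/20+1.$$
So these odds are at least $e^{v/2}$ with probability at least $0.9-2/v$. In particular, with probability at least $3/4$, the far points have posterior mass at least $1/2$.

Now $\beta^T(\beta-\beta')=\|\delta\|^2/2$ is nonnegative for all $\beta'$, and is at least $2$ for far points. On the event just described, $\beta^T(\beta-\bar\beta_0)\ge1$, so $\|\bar\beta_0-\beta\|\ge1/30$. Hence $\|\bar\beta_0-\bar\beta_1\|\ge1/60$ with conditional probability at least $1/2$. The identity $r_0-r_1=E\|\bar\beta_0-\bar\beta_1\|^2$ completes the proof. $\square$

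### 5.5. Proof of Theorem 3

Projecting $\hat f$ onto the linear functions does not increase its risk. We may therefore consider only estimators of the coefficients, under squared Euclidean loss.

**Part 1.** Let $p_0=p$. For a small constant $\eta>0$, put
$$m=\eta n^\kappa,\qquad N=\lceil n^\kappa\rceil,\qquad T=n^{2/(3\alpha+2)},\qquad \omega=T/N .$$
Apply Lemma 2 with $v=m/4800$ and $t_n=n-\lfloor m\rfloor$, and take $b\in\mathcal B$.

Divide $[T,2T]$ into $N$ cells of length $\omega$. Let $J$ be uniform on $\{-1,1\}^N$. Define $\zeta_J(y)=J_l\sin\{2\pi(y-T)/\omega\}$ on the $l$th cell, and $\zeta_J=0$ outside $[T,2T]$. Let $\operatorname{dist}(y)$ be the distance from $y$ to $[T,2T]$. With $\varphi$ the standard normal density, set
$$g_0(y)=\frac{e^{-\operatorname{dist}(y)}}{T+2},\qquad g_J=g_0\,(1+\zeta_J/2),\qquad h_J=\Big(1-\frac mn\Big)\varphi+\frac mn\,g_J .$$
These are densities, and $|g_J'/g_J|\le1+2\pi/\omega$. Since $(m/n)\omega^{-2}\le4\eta$ and $(m/n)T^\alpha=\eta$, we have $h_J\in\mathcal H_\alpha$ for $A$ large enough.

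Call an observation an outlier if its error is drawn from $g_J$. Condition on the set of outliers, and let $M$ be its size. With probability tending to one, $m/2\le M\le2m$ and $t=n-M$ is within $\sqrt n$ of $t_n$. For such $M$, let $D_t$ be the clean observations and let $D'$ be the outliers. We check the assumptions of Lemma 3.

For (a), let $e_i=Y_i-\mathbf x_i^T\beta'$ for the outliers. The likelihood of $D'$ at $\beta'$ is
$$\Xi(\beta')\prod_ig_0(e_i),\qquad \Xi(\beta')=E_J\prod_i\{1+\zeta_J(e_i)/2\}.$$
The average defining $\Xi$ factors over cells. A cell that contains just one $e_i$ contributes the factor one. Thus $|\log\Xi(\beta')|$ is at most the number of $e_i$ that share a cell with another.

Given the true $\beta$ and $J$, the $e_i$ are independent, with densities at most $3/(2T)$. Hence, for every $\beta'$, including $\beta$ itself,
$$E|\log\Xi(\beta')|\le\frac{3M^2}{2N}\le6\eta m .$$
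Also, $\int e^{-\operatorname{dist}(y)}\operatorname{dist}(y+s)\,dy\le C(1+s^2)$ and $g_J\le3g_0/2$. Therefore
$$E\log\frac{g_0(\varepsilon_i)}{g_0(e_i)}\le E\operatorname{dist}(e_i)\le\frac CT .$$
For $\eta$ small enough, it follows that
$$\mathrm{KL}(\mu_\beta\|\mu_{\beta'})\le12\eta m+Cm/T\le v/40. \tag{5.13}$$

For (b), let $\mathcal A_\beta$ be the event that the average of $\zeta_J(Y_i-\mathbf x_i^T\beta)$ over the outliers is at least $1/10$. Under $\beta$, each term has mean $T/\{4(T+2)\}\ge1/5$.

Under a far $\beta'$, the argument of $\zeta_J$ includes an independent normal term with variance at least $4$. The function $\zeta_J$ has an antiderivative bounded by $\omega$. Integration by parts against the normal density therefore bounds the mean of each term by $\omega\le1/20$. Hoeffding's inequality, applied given $J$, yields $\mu_\beta^+(\mathcal A_\beta)\to1$ and
$$\mu^+_{\beta'}(\mathcal A_\beta)\le e^{-M/800}\le e^{-3v}.$$

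Lemmas 2 and 3 now give $r_0-r_1\ge c\min(1,n^{\kappa-1/2})$ for these $M$. For all other $M$, $r_0\ge r_1$.

The risk of any procedure that does not know $J$, averaged over $J$, is at least $Er_0$. On the other hand, $\{i:Y_i>T/2\}$ is exactly the set of outliers except with probability $o(1/n)$. So the average of $R_n^*$ over $J$ is at most $Er_1+o(1/n)$. This proves Part 1.

**Part 2.** Use the same construction. Now $\kappa>1/2$, so $v/\sqrt n\to\infty$ and $P(\mathcal E_t)\to1$. By Lemma 3, the average of $R_n^*$ over $J$ tends to zero.

Give the competing procedure $n'\le v/(160a_0^2)$ additional observations, and tell it which observations are outliers. Keep $D_t$ as before, and add the new observations to $D'$. With probability tending to one, there are still at most $2m$ outliers, so (5.13) applies to them.

The new clean observations add at most $a^2n'\le v/40$ to the divergence. Thus (a) still holds, and (b) holds with the same event. By Lemma 3, the average risk of the procedure is at least a positive constant. This proves Part 2.

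**Part 3.** Let
$$s_n=C_5\sqrt{\frac{\log n}{n}},\qquad m=\Big\lfloor c_2\Big(\frac n{\log n}\Big)^{1/3}\Big\rfloor,\qquad p_0=p-m .$$
Apply Lemma 2 with $v=m/20$ and $t=t_n=n-m$. Let $J\sim N(0,I_m)$. Form $b_J$ by appending to a member of $\mathcal B$ the $m$ values
$$ls_n+\tau J_l/\sqrt n,\qquad l=1,\ldots,m .$$
The constants are chosen in the order $\tau$ large, $C_5$ large, $c_2$ small.

The event $\Omega=\{\max_l\tau|J_l|/\sqrt n\le s_n/10\}$ has probability $1-o(1/n)$. On $\Omega$,
$$\|b_J\|^2\le a^2+2m^3s_n^2\le a^2+1\le A^2.$$
Also $a/\sqrt k\le s_n/10$.

For $J$ in $\Omega$, Bernstein's inequality shows that every coordinate of $n^{-1}\sum_i\mathbf x_iY_i$ is within $s_n/10$ of the corresponding coefficient, except with probability $o(1/n)$. Rounding to multiples of $s_n$ then identifies the position of each appended value. A procedure that knows $b_J$ thereby recovers these $m$ coefficients exactly.

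Reveal these positions to the competing procedure as well, and let $\beta\in\mathcal B$ denote the remaining coefficients. After the known terms involving $ls_n$ are subtracted, the response vector is
$$X\beta+\tau X'J/\sqrt n+\boldsymbol\varepsilon ,$$
where $X$ now has $n$ rows and $X'$ is an independent $n\times m$ standard normal matrix.

Multiply by an orthogonal matrix, depending only on $X'$, that makes the last $n-m$ rows of $X'$ zero. These rows give clean data $D_t$. Let $D'$ consist of $X'$ and the first $m$ transformed observations.

Without $J$, the errors in those $m$ observations are normal given $X'$. Their covariance matrix has the same eigenvalues as $I+\tau^2X'^TX'/n$. Since $\|\delta\|^2\le2a^2$,
$$\mathrm{KL}(\mu_\beta\|\mu_{\beta'})\le\frac{a^2n}{\tau^2}E\operatorname{tr}(X'^TX')^{-1}=\frac{a^2nm}{\tau^2(n-m-1)}\le\frac v{20}$$
for $\tau$ large. This is (a).

With $J$ known, those observations are clean. Let $\mathcal A_\beta$ be the event that their residual sum of squares at $\beta$ is at most $2m$. Its probability under $\beta$ tends to one. Under a far $\beta'$, its probability is at most
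$$P(\chi_m^2\le2m/5)\le(0.4e^{0.6})^{m/2}\le e^{-3v}.$$
This is (b). Lemmas 2 and 3 give $r_0-r_1\ge cm/\sqrt n$.

For $J$ in $\Omega$, the recovery step above gives $R_n^*\le r_1+o(1/n)$. For the competing procedure, count only the error in the $p_0$ remaining coordinates, after projection onto the ball of radius $a$. This loss is bounded, so the procedure's risk, integrated over $\Omega$, is at least $r_0-o(1/n)$. Hence some $J$ in $\Omega$ has excess risk at least
$$cm/\sqrt n-o(1/n)\ge c'n^{-1/6}(\log n)^{-1/3}.\qquad\square$$
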